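\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Sharp Expansion Threshold for\\ Rapid Bayesian Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a social network each receive one private signal about an
unknown state. They then vote repeatedly for the state they find most
likely, having seen their neighbors' earlier votes. Kanoria and Tamuz
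(2011) showed that on regular trees this fully Bayesian process is
computationally efficient, assuming a conjectured rate of convergence.

We prove an exponential rate, on graphs that may have many short loops.
Let the degrees be bounded, and let every set of agents inside a ball of
radius $R$ have at least $h$ times as many outside neighbors as members.
If $h>1$, the average error probability decays exponentially during the
first $R$ rounds, under any tie-breaking rule. We require signals that are
either sufficiently accurate, or i.i.d.\ with non-atomic beliefs about two
equally likely states. The threshold is sharp: for every $h<1$ there is an
infinite graph with expansion at least $h$, and a tie-breaking rule, for
which learning fails with i.i.d.\ binary signals of any positive noise.

Under the same assumptions on the signals, consider a connected
bounded-degree graph on $n$ vertices whose sets of up to linear size
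expand by $h>1$. There every agent reaches error $n^{-\Omega(1)}$ in
$O(\log n)$ rounds. On regular trees of degree at least four, with
sufficiently accurate i.i.d.\ finite signals and anonymous deterministic
tie-breaking, exactly Bayesian agents reach error $\eps$ with effort
polynomial in $1/\eps$.
\end{abstract}

\section{Introduction}

Imagine a community of physicians who must choose between two treatments
whose effects take years to show. Each has read a different study. Every
week each tells a few colleagues which treatment she now favors, and then
revises her view. She knows that a colleague may simply be repeating her
own advice back to her, and she allows for this correctly. How many weeks
pass before nearly all of them are right?

This is the model of Gale and Kariv~\cite{GK}. Unlike the herding models
of~\cite{Ban,BHW}, it lets agents act more than once. Unlike the network
models of DeGroot~\cite{DeG} and Bala and Goyal~\cite{BG}, it keeps them
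fully rational. The price is that their behavior is very complicated. On
general networks it is PSPACE-hard to compute~\cite{HJMR}.

Kanoria and Tamuz~\cite{KT} showed that on a tree of maximum degree $d$
the first $t$ votes can be computed with effort $2^{O(td)}$. The cost of
learning therefore depends on the number of rounds needed. They bounded
this number on directed trees, where no information returns to its sender.
On undirected regular trees they conjectured that Bayesian agents do at
least as well as majority dynamics. This would give doubly exponential
convergence for $d\ge5$ and accurate signals.

Mossel, Sly and Tamuz~\cite{MST} later proved that agents with non-atomic
beliefs learn the state on large connected undirected networks. They went
on to treat strategic agents~\cite{MSTstrat}. These proofs use compactness
and give no rate; finding rates is posed as an open question
in~\cite{MSTagree}. Quantitative results exist for the complete
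graph~\cite{MT}, and for the different model in which fresh signals arrive
in every round~\cite{HST}. We know of no published rate for the
Gale--Kariv model on undirected networks of bounded degree.

We obtain a rate from vertex expansion alone. Suppose that the degrees are
bounded and that all subsets of balls of radius $R$ expand by a factor
$h>1$. We show that the average error decays exponentially up to round $R$
(Theorem~\ref{thm:main}). This holds for any finite set of states and any
tie-breaking rule if the signals are accurate enough. With two equally
likely states it also holds for all i.i.d.\ signals with non-atomic
beliefs, however weak.

One might expect any positive expansion to suffice. It does not. For every
$h<1$ we give a graph and a tie-breaking rule under which agents with
i.i.d.\ binary signals never learn, however small the noise
(Theorem~\ref{thm:sharp}). For $h<1/2$ we show that convergence can be
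arbitrarily slow even with non-atomic beliefs, when ties do not occur
(Theorem~\ref{thm:slow}).

The main theorem has several consequences, for signals as above. On
connected $n$-vertex graphs whose sets of up to linear size expand by
$h>1$, it gives a polynomial bound in the theorem of~\cite{MST}, attained
in $O(\log n)$ rounds. For accurate finite signals it shows, with no
conjecture, that the algorithm of~\cite{KT} reaches error $\eps$ with
effort $\mathrm{poly}(1/\eps)$ on regular trees of degree at least four.
On expanders with loops the same effort suffices for votes that are within
$\eps$ of optimal. For accurate signals we also treat forward-looking
agents and randomly inactive edges.

Our rate is singly exponential, so we do not settle the conjecture
of~\cite{KT}. We also leave open the critical case $h=1$, which includes
the $3$-regular tree. Weak signals with atoms are covered only when they
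are binary and the spectral expansion is strong
(Theorem~\ref{thm:spectral}).

The proof never describes the Bayesian votes. As in the directed case
of~\cite{KT}, it compares them with a single step of a simple rule. Our
rule is a relative of bit-flipping decoders~\cite{SS} and of majority
dynamics on expanders~\cite{MNT}. It makes progress whenever the set of
mistaken agents is smaller than its boundary. That set need not lie in any
ball, so we show that a set defined by rare local events can be cut, at
little cost, into pieces that do.

For invariant processes on groups, a qualitative result of this kind is
due to Fr\k{a}czyk~\cite{Fra}, following work of Cs\'oka, Mester and Pete
on trees~\cite{CMP}. The idea of weighting each input by what it reveals
about a rare event comes from~\cite{Fra}. We give a short martingale proof
of an explicit version that needs no symmetry. Hutchcroft, Rospuskova and
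Tamuz~\cite{HRT} relate partitions into small pieces to a different
problem, that of local coordination.

\section{Model}

\begin{itemize}
\item The state $s$ lies in a finite set $\cS$. We write $\pi>0$ for the
  smallest prior probability of a state.
\item The network $G=(V,E)$ is undirected. Unless we say otherwise it is
  finite, with $n$ vertices and maximum degree at most $d$. The ball of
  radius $t$ around $i$ is $B_i^t$. For $W\subseteq V$, the set
  $\partial W$ consists of the vertices outside $W$ with a neighbor in $W$.
\item Agent $i$ has a private signal $x_i$ in a standard Borel space. The
  signals are independent given $s$, and need not be identically
  distributed. Private coin tosses count as part of $x_i$.
\item In round $t=0,1,\dots$ her information $\cF_i^t$ consists of $x_i$
  and her neighbors' earlier votes. Her vote $\sigma_i(t)$ maximizes
  $\P[s=\cdot\mid\cF_i^t]$. Ties are broken by any function of her
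  information. The graph, the distributions and the tie-breaking rules are
  common knowledge.
\item Her error is $p_i(t)=\P[\sigma_i(t)\ne s]$, and the average error is
  $p(t)=\frac1n\sum_ip_i(t)$.
\item We name two special cases, both with $s$ uniform on $\{-1,+1\}$.
  \emph{Binary signals with noise $\delta$} equal $-s$ with probability
  $\delta\in(0,1/2)$, and $s$ otherwise. \emph{Non-atomic signals} are
  i.i.d.\ given $s$, their two laws are mutually absolutely continuous,
  and $\P[s=1\mid x_i]$ has no atoms.
\end{itemize}

Two properties of the votes are used throughout. The first is
\emph{locality}: by induction, $\sigma_i(t)$ is a function of the signals
in $B_i^t$. The second is \emph{optimality}: no guess based on $\cF_i^t$,
randomized or not, has error below $p_i(t)$. In particular
\begin{equation}\label{eq:imitate}
p_i(t+1)\le p_j(t)\qquad\text{for all } j\in B_i^1.
\end{equation}

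\begin{definition}
$G$ is an \emph{$(h,R)$-expander} if $|\partial W|\ge h|W|$ for every set
$W$ that is contained in a ball of radius $R$.
\end{definition}

For example, let $W$ be a finite set in the $d$-regular tree. At least
$(d-1)|W|$ edges touch $W$, and they form a forest on $W\cup\partial W$.
Hence
\begin{equation}\label{eq:tree}
|\partial W|\ge(d-2)|W|.
\end{equation}
So a $d$-regular graph of girth above $2R+3$ is a $(d-2,R)$-expander.

\section{A Simple Rule}\label{sec:rule}

Given votes $(\sigma_i)$, let $k_{i,a}$ be the number of neighbors of $i$
who vote $a$. Our rule is to \emph{ignore one dissenter}. For each
$a\ne\sigma_i$, agent $i$ guesses $a$ with probability
\[
\frac{\max(k_{i,a}-1,\,0)}{d-1}.
\]
These probabilities sum to at most one. With the remaining probability she
guesses $\sigma_i$.

\begin{lemma}\label{lem:rule}
Fix the state and the votes, and let $W=\{i:\sigma_i\ne s\}$. The expected
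number of wrong guesses is at most
\[
|W|-\frac{|\partial W|-|W|}{d-1}.
\]
\end{lemma}

\begin{proof}
Let $K$ be the number of edges leaving $W$. An agent $i\in W$ guesses $s$
with probability at least $(k_{i,s}-1)/(d-1)$. These bounds sum to
$(K-|W|)/(d-1)$. An agent in $\partial W$ with $k\ge1$ neighbors in $W$
guesses wrongly with probability at most $(k-1)/(d-1)$. These bounds sum
to $(K-|\partial W|)/(d-1)$. All other agents guess $s$.
\end{proof}

For $h>1$ put
\[
\kappa=1-\frac{h-1}{2(d-1)},
\]
and let $W_t$ be the set of agents who vote wrongly in round $t$. The
guesses based on the votes of round $t$ are available to the agents in
round $t+1$. By optimality,
\begin{equation}\label{eq:step}
\E|\partial W_t|\ge\tfrac{h+1}2\,\E|W_t|
\quad\Longrightarrow\quad p(t+1)\le\kappa\,p(t).
\end{equation}
The hypothesis is easy to check when sets of linear size expand.

\begin{theorem}\label{thm:global}
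Let $h>1$ and $\gamma>0$. Suppose that $|\partial W|\ge h|W|$ whenever
$|W|\le\gamma n$, and that $p_i(0)\le\pi\gamma/2$ for all $i$. If $n$ is
large in terms of $d,h,\gamma$, then $p(t+1)\le\kappa\,p(t)$ for all
$t\le\frac13\log_dn$.
\end{theorem}

\begin{proof}
Condition on $s$. By \eqref{eq:imitate}, $\E|W_t|\le\gamma n/2$. Votes at
distance more than $2t$ are independent, so
$\operatorname{Var}|W_t|\le d^{2t+1}\E|W_t|$. Chebyshev's inequality gives
\[
\E|\partial W_t|\ge h\,\E|W_t|-hn\,\P[|W_t|>\gamma n]
\ge h\Big(1-\frac{4d^{2t+1}}{\gamma^2n}\Big)\E|W_t|.
\]
Since $d^{2t}\le n^{2/3}$, averaging over $s$ gives the hypothesis of
\eqref{eq:step} for large $n$.
\end{proof}

\section{Rapid Learning on Local Expanders}

We now assume expansion only inside balls. The set $W_t$ is typically
spread over the whole graph, so this assumption does not apply to it
directly.

\subsection{Rare Local Events}

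The next lemma attributes each mistake to one nearby signal, in such a way
that mistakes which tend to occur together are attributed to the same
signal.

\begin{lemma}\label{lem:label}
Let $(x_k)_{k\in V}$ be independent. For each $i$ let $E_i$ be an event
determined by $(x_k)_{k\in B_i^R}$, with $q_i=\P[E_i]\le e^{-L}$ for some
$L>0$. Let $W=\{i:E_i\text{ occurs}\}$. Using additional randomness, one
can give each $i\in W$ a label $c(i)\in B_i^R$ so that for all $i,j$
\[
\P[\,i,j\in W,\ c(i)\ne c(j)\,]\le\frac{5(q_i+q_j)}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Generate each $x_k$ from its own infinite sequence of fair $\pm1$ bits,
and list all the bits as $\omega_1,\omega_2,\dots$ in a fixed order. The
martingale $M^i_m=\P[E_i\mid\omega_1,\dots,\omega_m]$ starts at $q_i$ and
converges almost surely to $\ind_{E_i}$. Write
\[
M^i_m=M^i_{m-1}(1+b^i_m\omega_m),
\]
where $b^i_m\in[-1,1]$ depends only on $\omega_1,\dots,\omega_{m-1}$, and
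$b^i_m=0$ if $M^i_{m-1}=0$. Note that $b^i_m=0$ unless $\omega_m$ belongs
to a vertex of $B_i^R$. Let $\|\cdot\|$ denote the $\ell^2$ norm of a
sequence.

We first show that $b^i$ is usually long when $E_i$ occurs. The mean of
$(1+b\omega_m)^2$ is $1+b^2\le e^{b^2}$. Hence
$(M^i_m)^2\exp(-\sum_{r\le m}(b^i_r)^2)$ is a supermartingale, and Fatou's
lemma gives $\E[\ind_{E_i}e^{-\|b^i\|^2}]\le q_i^2$. Therefore
\begin{equation}\label{eq:long}
\P[E_i,\ \|b^i\|^2<L/2]\le e^{L/2}q_i^2\le e^{-L/2}q_i\le q_i/\sqrt L.
\end{equation}

Next we show that $b^i$ and $b^j$ are close when both events occur. For
$a=\cos\phi$ and $b=\cos\psi$ with $\phi,\psi\in[0,\pi]$, we have
$|a-b|\le2|\sin\frac{\phi-\psi}2|$. Thus
\[
\tfrac12\sqrt{(1+a)(1+b)}+\tfrac12\sqrt{(1-a)(1-b)}
=\cos\tfrac{\phi-\psi}2\le\sqrt{1-(a-b)^2/4}\le e^{-(a-b)^2/8}.
\]
So $(M^i_mM^j_m)^{1/2}\exp(\frac18\sum_{r\le m}(b^i_r-b^j_r)^2)$ is a
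supermartingale, and
\[
\E\big[\ind_{E_i\cap E_j}\,e^{\|b^i-b^j\|^2/8}\big]\le\sqrt{q_iq_j}.
\]
Since $y\le\frac54e^{y^2/8}$ for all $y$, it follows that
\begin{equation}\label{eq:close}
\E\big[\ind_{E_i\cap E_j}\|b^i-b^j\|\big]\le\tfrac58(q_i+q_j).
\end{equation}
The same argument with $E_j$ replaced by the sure event shows that
$\|b^i\|<\infty$ almost surely on $E_i$. Also $\|b^i\|>0$ on $E_i$,
because $M^i$ moves from $q_i<1$ to $1$.

For $i\in W$ let $u^i=b^i/\|b^i\|$, and let $\mu_i(k)$ be the sum of
$(u^i_m)^2$ over the bits of vertex $k$. Then $\mu_i$ is a probability
distribution on $B_i^R$. For $i,j\in W$, Cauchy--Schwarz gives
\begin{equation}\label{eq:mu}
\sum_k|\mu_i(k)-\mu_j(k)|\le\|u^i-u^j\|\,\|u^i+u^j\|
\le2\|u^i-u^j\|\le\frac{4\|b^i-b^j\|}{\|b^i\|}.
\end{equation}

We draw the labels by correlated sampling~\cite{KlT,Hol}. Take an
independent i.i.d.\ sequence of uniform points $(k,z)\in V\times[0,1]$.
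Let $c(i)$ be the vertex $k$ of the first point with $z<\mu_i(k)$. The
labels of $i$ and $j$ agree if the first point below $\max(\mu_i,\mu_j)$
is also below $\min(\mu_i,\mu_j)$. Given the bits, they therefore differ
with probability at most the left side of \eqref{eq:mu}. Combining
\eqref{eq:long}, \eqref{eq:close} and \eqref{eq:mu},
\[
\P[\,i,j\in W,\ c(i)\ne c(j)\,]
\le\frac{q_i}{\sqrt L}+\frac{4\sqrt2}{\sqrt L}\cdot\frac58(q_i+q_j)
\le\frac{5(q_i+q_j)}{\sqrt L}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:expand}
In the setting of Lemma~\ref{lem:label}, if $G$ is an $(h,R)$-expander
then
\[
\E|\partial W|\ge\Big(h-\frac{5d(d+1)}{\sqrt L}\Big)\E|W|.
\]
\end{proposition}

\begin{proof}
The class $U_k=\{i\in W:c(i)=k\}$ lies in $B_k^R$. Hence
\[
(1+h)|W|\le\sum_k|U_k\cup\partial U_k|.
\]
The right side counts each $v\in W\cup\partial W$ once for every label
that appears in $B_v^1$. The number of these labels is at most $1+N_v$,
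where $N_v$ counts the pairs $\{i,j\}\subseteq W\cap B_v^1$ with
$c(i)\ne c(j)$. Thus $h|W|\le|\partial W|+\sum_vN_v$.

Each $i$ lies in at most $d+1$ of the balls $B_v^1$, and in at most $d$
pairs within each. Lemma~\ref{lem:label} now gives
$\sum_v\E N_v\le5d(d+1)L^{-1/2}\sum_iq_i$, and $\sum_iq_i=\E|W|$.
\end{proof}

\subsection{The Agents' Errors}

For $h>1$ define
\[
\delta_0=\exp\Big(-\Big(\frac{10\,d(d+1)}{h-1}\Big)^2\Big).
\]
This constant is very small. Theorems~\ref{thm:global}
and~\ref{thm:spectral} tolerate much more noise on the graphs to which
they apply.

\begin{corollary}\label{cor:step}
Let $G$ be an $(h,R)$-expander with $h>1$. Consider any votes $\sigma_i$,
Bayesian or not, such that $\sigma_i$ is a function of the signals in
$B_i^R$ and $\P[\sigma_i\ne s]\le\pi\delta_0$ for all $i$. Then the
average error of the guesses of Section~\ref{sec:rule} is at most $\kappa$
times that of the votes.
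\end{corollary}

\begin{proof}
Given $s$, the signals are independent and each event $\{\sigma_i\ne s\}$
has probability at most $\delta_0$. Proposition~\ref{prop:expand} gives
$\E|\partial W|\ge\frac{h+1}2\E|W|$. Apply Lemma~\ref{lem:rule} and
average over $s$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be an $(h,R)$-expander with $h>1$ and maximum degree at most $d$.
Let the tie-breaking rules be arbitrary.
\begin{enumerate}
\item[(a)] If $p_i(t_0)\le\pi\delta_0$ for all $i$, then
  $p(t+1)\le\kappa\,p(t)$ for all $t_0\le t\le R$.
\item[(b)] For any non-atomic signals, $p(t)\le C\kappa^t$ for all
  $t\le R$. Here $C$ depends only on $d$, $h$ and the signal
  distributions.
\end{enumerate}
\end{theorem}

For (b) we use the following result of Mossel, Sly and
Tamuz~\cite[Theorem~1 and Section~3.5]{MST}. With non-atomic signals, on
an infinite connected undirected graph of bounded degree, $p_i(t)\to0$ for
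every $i$.

\begin{proof}
(a) By \eqref{eq:imitate}, the bound $p_i(t)\le\pi\delta_0$ persists for
$t\ge t_0$. By locality, Corollary~\ref{cor:step} applies to the votes of
round $t$ when $t_0\le t\le R$. Optimality gives the claim.

(b) Given $s$ and $x_i$, the probability of a history of votes by the
neighbors of $i$ depends on $x_i$ only through the votes that $i$ casts
along that history. So in round $t$ her log-odds equal the log-likelihood
ratio of $x_i$ plus one of finitely many constants. Ties thus have
probability zero, and by induction $p_i(t)$ depends only on the rooted
graph $B_i^t$.

We claim that there is a $t_0$ such that $p_i(t_0)\le\delta_0/2$ in every
graph of maximum degree at most $d$ that has a vertex at distance $t_0$
from $i$. Otherwise, pick a rooted counterexample for each $t_0$. There
are finitely many balls of each radius, so along a subsequence the balls
of every radius stabilize. The limit is an infinite connected graph. By
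\eqref{eq:imitate} its root has error at least $\delta_0/2$ in every
round, contradicting the result quoted above.

In an $(h,R)$-expander every $B_i^R$ has a nonempty boundary. So if
$R\ge t_0$ the claim applies to all agents, and (a) gives
$p(t)\le\kappa^{t-t_0}$ for $t_0\le t\le R$. For $t<t_0$ this bound is
trivial.
\end{proof}

When sets of linear size expand, the average bound passes to every agent.

\begin{corollary}\label{cor:finite}
Let $G$ be connected, with $|\partial W|\ge h|W|$ whenever
$|W|\le\gamma n$, where $h>1$ and $\gamma>0$. Suppose that the signals are
non-atomic, or that $p_i(0)\le\pi\gamma/2$ for all $i$. There are $c,C>0$
depending only on $d,h,\gamma$ such that, for large $n$,
\[
p_i(t)\le n^{-c}\qquad\text{for all $i$ and all } t\ge C\log n.
\]
In the non-atomic case, how large $n$ must be depends also on the signal
distributions.
\end{corollary}

\begin{proof}
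Let $R=\lfloor\frac13\log_dn\rfloor$. For large $n$ the graph is an
$(h,R)$-expander. By Theorem~\ref{thm:main}(b) or
Theorem~\ref{thm:global}, some agent has error at most $n^{-c}$ in round
$R$.

A ball at least doubles with each unit of radius until it has more than
$\gamma n$ vertices. So there are fewer than $1/\gamma$ disjoint balls of
radius $\lceil\log_2n\rceil$, and the diameter is $O(\gamma^{-1}\log n)$.
Now apply \eqref{eq:imitate} along shortest paths.
\end{proof}

For each fixed $d\ge4$, a random $d$-regular graph satisfies this
expansion hypothesis with high probability~\cite[Section~4.6]{HLW}.

\subsection{Extensions}

\subsubsection{Noisy signals and high degrees}

Spectral expansion gives explicit constants, with no bound on the degrees.
Assume that $G$ has no isolated vertices. Let $(\mathsf Pf)(i)$ be the
mean of $f$ over the neighbors of $i$, and here let
$\|f\|^2=\sum_i\deg(i)f(i)^2$.

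\begin{theorem}\label{thm:spectral}
Suppose that $\|\mathsf Pf\|\le\rho\|f\|$ for every $f$ supported in a
ball of radius $R$. Take binary signals with noise $\delta$, and
tie-breaking that is symmetric in the two states. Then for $t\le R$ the
degree-weighted average error in round $t$ is at most
$\delta\,\big(2\rho/(1-2\delta)\big)^{2t}$.
\end{theorem}

\begin{proof}
Condition on $s$, which by symmetry does not change the errors. Put
$f(j)=\ind[j\in W_t]-p_j(t)$. Since $p_j(t)\le\delta$, the majority of the
neighbors of $i$ is right unless $(\mathsf Pf)(i)\ge\frac12-\delta$. By
optimality and Chebyshev's inequality,
\[
\sum_i\deg(i)\,p_i(t+1)\le(\tfrac12-\delta)^{-2}\,\E\|\mathsf Pf\|^2.
\]
Reveal the signals one at a time, and write $f=\sum_kf_k$ as the sum of
the resulting martingale differences. By locality $f_k$ is supported in
$B_k^t$. By orthogonality,
\[
\E\|\mathsf Pf\|^2=\sum_k\E\|\mathsf Pf_k\|^2\le\rho^2\,\E\|f\|^2
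\le\rho^2\sum_i\deg(i)\,p_i(t).\qedhere
\]
\end{proof}

\subsubsection{Strategic agents}

Suppose that each agent maximizes
$\sum_t\lambda^t\P[\sigma_i(t)=s]$, for some $\lambda\in(0,1)$, and does
not observe her payoffs. She may now vote against her belief in order to
draw information from her neighbors.

\begin{theorem}
Let $G$ be an $(h,R)$-expander with $h>1$. Suppose that each agent can
guess $s$ from her own signal with error at most $(1-\lambda)\pi\delta_0$.
Then in every Nash equilibrium
\[
p(t)\le\delta_0\Big(\lambda+\frac{1-\lambda}\kappa\Big)^{-t}
\qquad\text{for all } t\le R.
\]
\end{theorem}

\begin{proof}
Let $v_i(t)=(1-\lambda)\sum_{r\ge0}\lambda^rp_i(t+r)$, and let $v(t)$ be
its average over $i$. An agent can follow her strategy before round $t$
and then repeat one guess forever. So $v_i(t)$ is at most the error of any
guess based on $\cF_i^t$.

Guessing from $x_i$ gives $p_i(t)\le v_i(t)/(1-\lambda)\le\pi\delta_0$.
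Equilibrium votes are still local, so Corollary~\ref{cor:step} gives
$v(t+1)\le\kappa\,p(t)$ for $t\le R$. Hence
\[
v(t)=(1-\lambda)p(t)+\lambda v(t+1)
\ge\Big(\frac{1-\lambda}\kappa+\lambda\Big)v(t+1).
\]
Finally, $p(t)\le v(t)/(1-\lambda)$ and $v(0)\le(1-\lambda)\delta_0$.
\end{proof}

\subsubsection{Inactive edges}

Following~\cite{KT}, let each edge carry votes in each round only with
probability $q\in(0,1)$, independently. Here the exponential order is the
true one, as long as $p(0)>0$.

\begin{proposition}
Let $G$ be an $(h,R)$-expander with $h>1$, and let $p_i(0)\le\pi\delta_0$
for all $i$. For myopic agents and $t\le R$,
\[
(1-q)^{dt}\,p(0)\le p(t)\le\big(1-q^d(1-\kappa)\big)^t\,p(0).
\]
\end{proposition}

\begin{proof}
An agent has seen nothing before round $t$ with probability at least
$(1-q)^{dt}$. This gives the lower bound.

For the upper bound, group the activity sequence of each edge with the
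signal of one endpoint, for the analysis only. The votes are local
functions of these enlarged inputs, so Corollary~\ref{cor:step} applies.
With probability at least $q^d$, independently of $s$ and the votes of
round $t$, an agent sees all her neighbors' votes in that round. She can
therefore use the guess of Section~\ref{sec:rule} with probability exactly
$q^d$, and otherwise repeat her vote.
\end{proof}

\section{Efficient Learning}

\subsection{Regular Trees}

Call a tie-breaking rule \emph{anonymous} if it is the same for all agents
and ignores the names of the neighbors. Following one's own signal is an
example.

\begin{theorem}\label{thm:tree}
Consider the infinite $d$-regular tree with $d\ge4$, signals that are
i.i.d.\ given $s$, and anonymous tie-breaking. Assume one of the
following:
\begin{enumerate}
\item[(i)] $p_i(0)\le\pi\delta_0$, where $\delta_0$ is defined with
  $h=d-2$;
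\item[(ii)] the signals are non-atomic;
\item[(iii)] the signals are binary with noise
  $\delta<\frac12-2\sqrt{d-1}/d$, and tie-breaking is symmetric in the
  states.
\end{enumerate}
Then every agent has $p_i(t)\le\big(\frac2{d-1}+o(1)\big)^t$. If in
addition the signals take finitely many values and tie-breaking is
deterministic, then exactly Bayesian agents reach error $\eps$ with effort
polynomial in $1/\eps$.
\end{theorem}

\begin{proof}
All agents have the same error $p(t)$. Up to any given round it equals the
error on a finite $d$-regular graph of sufficiently large girth. In cases
(i) and (ii), Theorem~\ref{thm:main} and \eqref{eq:tree} give $p(t)\to0$.
In case (iii) Theorem~\ref{thm:spectral} does, because $\mathsf P$ has
norm $2\sqrt{d-1}/d$ on the tree~\cite{Kes}.

We may then apply Proposition~\ref{prop:expand} with $h=d-2$ and
$L\to\infty$. Lemma~\ref{lem:rule} gives
$p(t+1)\le(1-\frac{d-3}{d-1}+o(1))\,p(t)$, which is the stated rate. So
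$t=O(\log(1/\eps))$ rounds suffice. By~\cite[Theorem~4.5]{KT}, an agent
can compute her votes up to round $t$ with effort $2^{O(td)}$.
\end{proof}

\subsection{Graphs with Loops}

With many loops the algorithm of~\cite{KT} is unavailable. Since few
rounds are needed, it can be replaced by sampling, in the spirit of
Aaronson~\cite{Aar}. Give each agent an independent random seed that all
agents can read. We count drawing a signal as one operation.

\begin{proposition}
Let $G$ be an $(h,R)$-expander with $h>1$. Suppose that the signals lie in
a fixed finite set $\mathcal X$, and that each allows a guess with error
at most $\pi\delta_0/2$. Let $\eps\le\pi\delta_0/2$ and
$T=\lceil\log_{1/\kappa}(1/\eps)\rceil\le R$. There are voting rules for
rounds $0,\dots,T$ with the following properties, where errors are
averaged over the seeds.
\begin{itemize}
\item Each vote has error within $\eps$ of the voter's best guess.
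\item The average error in round $T$ is $O(\eps)$.
\item Each agent's effort is polynomial in $1/\eps$ and independent of $n$.
\end{itemize}
\end{proposition}

\begin{proof}
We define a decision table for each pair $(i,t)$, by induction on $t$. The
state and the view of $i$ together take at most
$J=|\mathcal X||\cS|^{dT+1}$ values. Using a fresh part of the seed of
$i$, draw $\lceil J/\eps^2\rceil$ samples of the state and the signals in
$B_i^t$. Run the earlier tables on each sample. The new table maps each
view to the state seen with it most often.

By Cauchy--Schwarz, the empirical law of the state and view has expected
$\ell^1$ distance at most $\eps$ from the true law. This distance bounds
the excess error of the table, which proves the first property. In
particular $p_i(t)\le\pi\delta_0$.

The vote $\sigma_i(t)$ depends only on signals and seeds in $B_i^t$. So
Corollary~\ref{cor:step} gives $p(t+1)\le\kappa\,p(t)+\eps$, and
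$p(T)=O(\eps)$. Agent $i$ needs only the tables $(j,t)$ with
$j\in B_i^{T-t}$. There are $d^{O(T)}$ of these, and each costs
$d^{O(T)}J/\eps^2$ to build.
\end{proof}

\section{Slow Learning below the Threshold}

The condition $h>1$ comes from one particular rule, so it might look like
an artifact of the proof. In fact Theorem~\ref{thm:main}(a) fails for
every $h<1$, whatever constants $\delta_0>0$ and $\kappa<1$ are used.

\begin{theorem}\label{thm:sharp}
For every $h<1$ there are a tie-breaking rule and an infinite connected
graph of bounded degree with the following properties. Every finite set
satisfies $|\partial W|\ge h|W|$. For binary signals with any noise
$\delta$ there is a $c>0$ such that $p_i(t)\ge c$ for all $i$ and $t$.

Moreover, for every $R$ there is a finite $(h,R)$-expander with the same
maximum degree on which $p_i(t)\ge c$ for all $i$ and all $t\le R$.
\end{theorem}

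That atoms can prevent learning was observed in~\cite[Example~A.1]{MST}.
The point here is that they can do so all the way up to expansion one.
Without atoms the agents do learn, but expansion below $1/2$ guarantees no
rate.

\begin{theorem}\label{thm:slow}
For every $h<1/2$ there is an infinite tree of bounded degree, with
$|\partial W|\ge h|W|$ for every finite set, that has the following
property. For every sequence $\eps_t\to0$ there are non-atomic signals
such that $\inf_ip_i(t)\ge\eps_t$ for all large $t$.
\end{theorem}

Both examples rest on a deadlock. Two adjacent agents disagree, and each
is backed by her other neighbors. By symmetry, each finds the other's
persistence about as convincing as her own evidence, so neither needs to
yield. The proofs are in the appendix.

\appendix
\section{Deadlocks: Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:slow}}

\subsection{The Graphs}

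Start with the $D$-regular tree, where $D\ge3$ is odd. Subdivide each edge
twice, and call the result $T_D$. We call the original vertices
\emph{centers} and the new ones \emph{gates}. Each gate is adjacent to one
center and to one other gate, its \emph{partner}.

To obtain $\Gamma_D$, replace each center by two adjacent \emph{hubs},
both joined to its $D$ gates. In $T_D$ we regard a center as a single hub.
A \emph{cluster} consists of the hubs of one center and its $D$ gates.

\begin{lemma}\label{lem:graphs}
Finite sets expand by at least $\frac{D-2}{D+2}$ in $\Gamma_D$, and by at
least $\frac{D-2}{2D-1}$ in $T_D$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of clusters that meet $W$, and $Z_0$ the set of those
with a hub in $W$. We view both as subsets of the $D$-regular tree.

By \eqref{eq:tree}, at least $(D-2)|Z_0|$ clusters outside $Z_0$ are
adjacent to $Z_0$. For each of them take a path from a hub in $W$, through
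two gates, to one of its hubs. The first vertex outside $W$ on this path
lies in $\partial W$, and these vertices are distinct. So
$|Z_0|\le|\partial W|/(D-2)$.

Since $Z$ spans a forest, at most $2|Z|$ gates of $W$ have their partner
in a cluster of $Z$. Let $g$ be the number of other gates in $W$. Their
partners lie in $\partial W$, as do all hubs of the clusters in
$Z\setminus Z_0$.

In $\Gamma_D$ this gives $|\partial W|\ge g+2|Z|-2|Z_0|$, so
\[
|W|\le g+2|Z|+2|Z_0|\le|\partial W|+4|Z_0|.
\]
In $T_D$ it gives $|\partial W|\ge g+|Z|-|Z_0|$, so
\[
|W|\le g+2|Z|+|Z_0|\le2|\partial W|+3|Z_0|.
\]
Now insert the bound on $|Z_0|$.
\end{proof}

\subsection{Constant Trajectories}

We use the following tie-breaking rule. An indifferent agent changes her
vote in round $1$, and repeats her previous vote in later rounds. She also
repeats her vote after any history of probability zero. Our signals will
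be symmetric, so the process is invariant under graph automorphisms and
under reversing all signs.

Take binary signals on $\Gamma_D$. From round $1$ on, the two hubs of a
cluster have the same information. In round $1$ they know $D+2$ signals,
an odd number, so they are not indifferent. Hence they vote identically in
all rounds $t\ge1$. We merge them into one center, which announces both
signals in round $0$. We say that it votes $+$ in round $0$ if both
signals are $+$. In this way both examples become processes on the tree
$T_D$.

We recall the dynamic cavity formula~\cite{KM,KT}. For adjacent $j$ and
$i$, let $\Q[\sigma_j^t\,\|\,\tau,s]$ be the probability in state $s$ that
$j$ casts the votes $\sigma_j^t$ in rounds $0,\dots,t$, when $i$ is
secretly replaced by a \emph{zombie} with fixed votes $\tau$. A view of
$i$ determines her own votes $\sigma_i^t$. Given $x_i$, the view occurs
exactly when each branch responds to these votes as observed. The branches
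are independent given $s$, so her log-odds in round $t+1$ are
\begin{equation}\label{eq:cavity}
\mathrm{LLR}(x_i)+\sum_{j\sim i}
\log\frac{\Q[\sigma_j^t\,\|\,\sigma_i^t,+]}{\Q[\sigma_j^t\,\|\,\sigma_i^t,-]}.
\end{equation}
Here LLR denotes the log-likelihood ratio of state $+$ to state $-$.

Let $\alpha^s_{ji}(t)$ be the probability in state $s$ that $j$ votes $+$
in rounds $0,\dots,t$, when $i$ is a zombie who always votes $+$. Put
$A_{ji}(t)=\log(\alpha^+_{ji}(t)/\alpha^-_{ji}(t))$.

\begin{lemma}\label{lem:const}
The probabilities $\alpha^s_{ji}(t)$ are positive, and $A_{ji}(t)$ is
positive and nondecreasing in $t$. Against the same zombie, the event that
$j$ first departs from $+$ in round $t\ge1$ is null or has negative LLR.
Finally, $\alpha^+_{ji}(t)\ge\alpha^+_{ji}(0)-\alpha^-_{ji}(0)$.
\end{lemma}

\begin{proof}
We use induction on $t$, for all edges together. The case $t=0$ is clear.
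Suppose that $j$ has voted $+$ through round $t-1$. Let $H$ be the LLR, in
the zombie process, of her signal and her other neighbors' votes so far.
By \eqref{eq:cavity}, her log-odds in round $t$ are $H+A_{ij}(t-1)$.

So the event that she continues has LLR at least $-A_{ij}(t-1)$. The event
that she departs, if not null, has LLR at most $-A_{ij}(t-1)<0$. The first
event has positive probability, since it occurs when her signal and all
the votes she sees are positive. The LLR of the union lies between those
of the two events, so $A_{ji}(t)\ge A_{ji}(t-1)$.

Each departure is at least as likely in state $-$ as in state $+$. Hence
$\alpha^+_{ji}(t)-\alpha^-_{ji}(t)$ is nondecreasing, which gives the last
claim.
\end{proof}

Below, $\alpha^s(t)$ and $A(t)$ refer to a center $j$ and one of its gates
$i$. Let $\beta^s(t)$ be the probability that a gate votes $+$ through
round $t$ when its partner is a zombie who always votes $-$. By symmetry,
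when a gate has always voted $+$ and its partner $-$, the partner's term
in \eqref{eq:cavity} is $-\log(\beta^+(t)/\beta^-(t))$.

\subsection{Binary Signals}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\Gamma_D$ with $(D-2)/(D+2)\ge h$, and let
$\ell=\log\frac{1-\delta}\delta$. We claim the following for $t\ge1$.
Against a partner who always votes $-$, a gate votes $+$ through round $t$
if and only if its signal is $+$ and its center votes $+$ through round
$t-1$.

In round $1$, the signals of such a gate and its partner cancel. If the
two hub signals differ, the gate is indifferent and changes its vote. So
it keeps voting $+$ exactly when both hub signals are $+$.

Assume the claim for $t$. Then
$\beta^s(t)=\P[x_i=+\mid s]\,\alpha^s(t-1)$, so the partner's term is
$-\ell-A(t-1)$. If the center votes $+$ in round $t$, the gate's log-odds
in round $t+1$ are $A(t)-A(t-1)\ge0$, and it votes $+$ again. If the
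center departs, its term is negative by Lemma~\ref{lem:const}. The
log-odds are then below $-A(t-1)<0$. This proves the claim.
Lemma~\ref{lem:const} now gives $\beta^+(t)\ge(1-\delta)(1-2\delta)$.

Fix a cluster and a round $t$. Consider the event that $s=-1$, that all
$D+2$ signals in the cluster are $+$, and that each of the $D$ partners
would vote $-$ through round $t$ against a zombie voting $+$. On this
event the whole cluster votes $+$ through round $t$, by induction on the
round. Indeed, all terms in the center's log-odds are positive, and the
claim applies to the gates. By independence and symmetry, each agent in
the cluster has
\[
p_i(t)\ge\tfrac12\,\delta^{D+2}\big((1-\delta)(1-2\delta)\big)^D.
\]

For the finite version, apply the same construction to a $D$-regular graph
of sufficiently large girth. Its balls of radius $R+1$ are those of
$\Gamma_D$, so both the expansion and the errors up to round $R$ carry
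over.
\end{proof}

\subsection{Non-Atomic Signals}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $T_D$ with $(D-2)/(2D-1)\ge h$. Let $\nu$ be a non-atomic law on
$[2,3]$ with $3$ in its support, to be chosen below. Draw $|x_i|$ from
$\nu$, and let the sign of $x_i$ equal $s$ with probability
$1/(1+e^{-|x_i|})$. Then $\mathrm{LLR}(x_i)=x_i$. For $\theta\in[2,3)$ let
$\Lambda(\theta)$ be the LLR of the event $\{x_i\ge\theta\}$. Thus
\[
e^{\Lambda(\theta)}=\E[e^{x_i}\mid x_i\ge\theta,\ s=-1].
\]
So $\Lambda$ is nondecreasing, and $\theta<\Lambda(\theta)<3$.

We claim that there are thresholds with $\theta_1=2$ and
$\theta_t\le\theta_{t+1}\le\Lambda(\theta_t)$ for which the following
holds. Against a partner who always votes $-$, a gate $i$ votes $+$
through round $t\ge1$ if and only if $x_i\ge\theta_t$ and its center votes
$+$ through round $t-1$.

In round $1$, a gate with $x_i\ge2$ has log-odds $x_i>0$ or
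$x_i-2\Lambda(2)<0$, according to its center's vote. Assume the claim for
$t$. The partner's term is then $-\Lambda(\theta_t)-A(t-1)\le-4$. If the
center departs in round $t$, its term is negative, and the gate departs
too because $x_i\le3$. Otherwise the gate's log-odds are
$x_i-\Lambda(\theta_t)+A(t)-A(t-1)$. The claim follows with
\[
\theta_{t+1}=\max\big(\theta_t,\ \Lambda(\theta_t)-A(t)+A(t-1)\big).
\]

Now use the event from the previous proof, requiring a positive signal at
the center and $x_i\ge\theta_t$ at its gates. In either state,
$\P[x_i\ge\theta_t]\ge\nu([\theta_t,3])/(1+e^3)$. Also
$\alpha^+(t)\ge\tanh1$ by Lemma~\ref{lem:const}. So for some $c_D>0$ that
does not depend on $\nu$, every agent has
\[
p_i(t)\ge c_D\,\nu([\theta_t,3])^{2D}.
\]

It remains to choose $\nu$. Take $1=r_1>r_2>\dots\to0$ with
$c_Dr_t^{2D}\ge\eps_t$ for large $t$. Put $y_1=2$. Given $y_k$, let
$y_k'=(y_k+3)/2$, and spread mass $r_k-r_{k+1}$ uniformly on
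$[y_k,y_k']$. However the remaining mass is placed in $[y_k',3]$, the
value $\Lambda(y_k)$ is at most some number below $3$ that depends only on
$y_k,r_k,r_{k+1}$. Choose $y_{k+1}\in(y_k',3)$ above that number.

Then $\Lambda(y_k)\le y_{k+1}$ for all $k$, so $\theta_t\le y_t$ by
induction. Hence $\nu([\theta_t,3])\ge r_t$, as required.
\end{proof}

\end{document}
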